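\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Pu}{\mathscr{P}}
\newcommand{\bigO}{\mathcal{O}}
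\newcommand{\obs}{\mathsf{Obs}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\hU}{\widehat{U}}

\title{A short proof of the optimal bounds for\\ classical shadow estimation of unitary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical shadow estimation of unitary channels (CSEU), a learner queries an unknown $d$-dimensional unitary $U$ and keeps a classical record from which any value $\tr[OU\rho U^\dagger]$ can later be predicted to error $\eps$. He, Li, Scully, Zhou, and Yang proved that $\Theta(\min\{d\eps^{-2},d^{3/2}\eps^{-1}\})$ queries are necessary and sufficient for observables of constant effective size. We give short, self-contained proofs of their upper and lower bounds at full strength. Our parallel protocol stores two estimates of $U$ and answers every request with the same ratio of traces. The error of this ratio is controlled by the fidelity of the estimates alone, so no second-moment channel has to be computed. Our lower bound allows inverse and controlled queries. It writes independent signs into the entries of $U$ and truncates a power series. The same proof also sharpens the dependence of the upper bound on the purity of $\rho$.
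\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An experimenter with access to an unknown quantum evolution often needs only some of its expectation values, but may not know which ones until the experiment is over. For quantum states, classical shadows address this situation \cite{HKP20,GPS24}. The corresponding task for reversible dynamics is \emph{classical shadow estimation of unitary channels} (CSEU) \cite{KTCT23,LLC24,LYZZ25}. The learner queries $U\in\U(d)$, stores classical data, and is then asked for $\tr[OU\rho U^\dagger]$.

He, Li, Scully, Zhou, and Yang \cite{HLS26} determined the optimal joint dependence of this task on the dimension $d$ and the error $\eps$. Their proof is the only one we know of, and it takes more than thirty pages of appendices. The upper bound combines two protocols, whose variances are computed by decomposing $U^{\otimes2}\otimes\overline U^{\otimes 2}$ into irreducible representations. The lower bound combines a packing of reflections, random tests that separate them, list decoding, and a simulation of fractional queries.

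In this work we reprove both bounds in a few pages, using only textbook facts. The upper bound rests on one observation. Up to a scalar, a covariant estimate of $U$ has the form $U(\id+G)$, where $G$ is traceless and isotropic. Given two independent estimates, the unknown scalars cancel in the ratio
\[
\frac{d\,\tr[O\hU_1\rho\,\hU_2^\dagger]}{\tr[\hU_1\hU_2^\dagger]}.
\]
Its numerator and denominator are affine in each noise matrix, and the covariance of an isotropic matrix is a single number, fixed by the fidelity. It therefore suffices to produce estimates of a prescribed fidelity, and one family of probes does this at every precision.

For the lower bound, we let $k$ entries of $U$ equal $\pm\eps$, so that each sign is revealed by one prediction. Recovering the signs requires the final states of the learner to span $e^{\Omega(k)}$ dimensions. However, $U$ is close to the identity, so these states are close to polynomials of low degree in the signs, unless many queries are made.

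\section{Optimal classical shadow estimation of unitary channels}

We assume $d\geq2$ throughout, and all asymptotic notation hides universal constants. We write $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $O_0=O-\tr(O)\id/d$ for the traceless part of $O$. A protocol is \emph{parallel} if it makes all its queries in one layer, on a state that may be entangled with an ancilla.

\begin{problem}[CSEU, {\cite[Problem 2.1]{HLS26}}]\label{prob:cseu}
Fix $1\leq\B\leq d$ and $0<\eps<1$. Let $\obs(\B)$ consist of the Hermitian $O\in\C^{d\times d}$ with $\|O\|_\infty=1$ and $\tr(O_0^2)\leq\B$. A protocol queries an unknown $U\in\U(d)$ and outputs classical data $\mathsf{CS}(U)$. It solves CSEU if a deterministic prediction function $f$ satisfies
\[
\Pr\Big[\big|f(\mathsf{CS}(U),\rho,O)-\tr[OU\rho U^\dagger]\big|\leq\eps\Big]\geq\frac23
\]
for every $U$, every state $\rho$, and every $O\in\obs(\B)$.
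\end{problem}

The first CSEU protocols applied state shadows to the Choi state and used $\bigO(d^2\B\eps^{-2})$ queries \cite{KTCT23,LLC24}. Li, Yi, Zhou, and Zhu \cite{LYZZ25} lowered this to $\bigO(d\eps^{-2}+d\sqrt{\B}\eps^{-1})$. Tomography in diamond distance solves the problem with $\bigO(d^2\eps^{-1})$ queries \cite{HKOT23}, and it is now known that these can be made in parallel \cite{HLY26,SH26}; see also \cite{SZ26}. The optimal bounds are Theorems 2.3 and 2.4 of \cite{HLS26}, which we prove in the following form.

\begin{theorem}[Upper bound]\label{thm:upper}
Problem~\ref{prob:cseu} can be solved with
\[
\bigO\left(\min\left\{\frac d{\eps^2}+\frac{d\sqrt{\B}}{\eps},\ \frac{d^{3/2}}{\eps}\right\}\right)
\]
parallel queries to $U$. The shadow consists of two $d\times d$ matrices with $\bigO(\log(d/\eps))$ bits per entry, and a prediction takes $\bigO(d^3)$ arithmetic operations. Moreover, if only states with $\tr(\rho^2)\leq\Pu$ are requested, where $1/d\leq\Pu\leq1$, then the query bound holds with $\eps/\sqrt{\Pu}$ in place of $\eps$.
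\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\eps\leq1/40$. For every $\B$, solving Problem~\ref{prob:cseu} takes $\Omega(\min\{d\eps^{-2},d^{3/2}\eps^{-1}\})$ queries, even for adaptive protocols that may query $U$, $U^\dagger$, and their controlled versions.
\end{theorem}

The last sentence of Theorem~\ref{thm:upper} implies both parts of the refined bound in \cite[Theorem 4.2]{HLS26}. In Theorem~\ref{thm:lower}, some restriction on $\eps$ is unavoidable: for $\B=1$ and $\eps\geq1/\sqrt2$, the midpoint of the extreme eigenvalues of $O$ is always a valid prediction. The proof in \cite[Appendix C.5]{HLS26} likewise takes $\eps$ below a constant, and it also takes $d$ large. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{6.4cm}|p{5.4cm}}
\hline\hline
& \textbf{Proof in \cite{HLS26}} & \textbf{This work}\\
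\hline
Probes & Plancherel and sine-power families & One family of determinants\\
Estimators & One linear and one quadratic & One ratio of two traces\\
Error analysis & Walled Brauer algebra, Littlewood--Richardson coefficients, weight multiplicities & Weyl integration formula, Schur's lemma for traceless matrices\\
\hline
Hard instance & Packing of fractional reflections & Sign matrices of typical norm\\
Decoding & Haar-random tests, medians, lists & One request for each sign\\
Degree bound & Postselected simulation of fractional queries & Truncation of a power series\\
\hline\hline
\end{tabular}
\caption{Ingredients of the two proofs, for the upper bound (top) and the lower bound (bottom).}
\label{tab:compare}
\end{table}

Several ingredients come from earlier work. Covariant estimation with parallel queries is a standard framework \cite{BCD10}. Sine windows come from optimal clocks \cite{BDM99}, and at high precision our probe is essentially that of Yang, Renner, and Chiribella \cite{YRC20}. Slater determinants were used as probes for tomography by He, Li, and Yang \cite{HLY26} and by Schmidhuber and Harrow \cite{SH26}, and Scully and Zhou \cite{SZ26} analyze their probe through the Weyl integration formula. Products of independent estimates are used to reduce variance in \cite{GPS24,LYZZ25,HLS26}. What we add is the ratio estimator, which reduces CSEU to a fidelity guarantee, and a short derivation of that guarantee at all precisions.

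In the lower bound, we keep from \cite{HLS26} the blocks of size $\Theta(\min\{d,\eps^{-2}\})$ and the plan of counting dimensions, which goes back to \cite{FGGS99,BBC01}. Our counting step is a version of Nayak's bound on random access codes \cite{Nay99}. Shin and Tong \cite{ST26} truncate a Dyson series before counting dimensions in a lower bound for Hamiltonian learning, and our truncation is the analogue for discrete queries. What we add is a hard instance to which these two steps apply directly.

\section{Application: learning Pauli transfer matrices}

The purity dependence in Theorem~\ref{thm:upper} improves one application in \cite{HLS26}. For $d=2^n$, the Pauli transfer matrix of $U$ has the entries $\tr[\sigma U\sigma'U^\dagger]/d$, indexed by the $n$-qubit Pauli operators $\sigma,\sigma'$.

\begin{corollary}
For every $0<\eps<1$, all these entries can be estimated to error $\eps$, with probability at least $2/3$, from $\bigO(d\eps^{-1}\log d)$ parallel queries.
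\end{corollary}

\begin{proof}
The entries with $\sigma=\id$ or $\sigma'=\id$ do not depend on $U$. Every other entry is the value of the request $\rho=(\id+\sigma')/d$, $O=\sigma$. Here $\B=d$ and $\Pu=2/d$, so one run of the protocol costs $\bigO(d/\eps)$ queries. Take medians over $\bigO(\log d)$ independent runs and a union bound over the entries.
\end{proof}

In \cite[Theorem 3.2]{HLS26} this rate is obtained for $\eps\leq d^{-3/2}$. The lower bound stated there matches it, up to logarithms, for all $\eps$ below a constant times $1/d$.

\section{Technical overview}

This section proves Theorem~\ref{thm:upper}, apart from two short lemmas whose proofs are in Appendix~\ref{app:lemmas}. It then outlines the proof of Theorem~\ref{thm:lower}, which is given in full in Appendix~\ref{app:lower}. The textbook facts we use are stated in Appendix~\ref{app:prelim}.

\subsection{Establishing the upper bound}

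Call a random matrix $W$ \emph{invariant} if $VWV^\dagger$ has the same distribution as $W$ for every $V\in\U(d)$. The following definition records all that the prediction stage needs from the queries.

\begin{definition}\label{def:snapshot}
A random unitary $\hU$ is a \emph{$v$-snapshot} of $U$ if $U^\dagger\hU$ is invariant and, with probability at least $0.94$, the fidelity $F=|\tr(U^\dagger\hU)/d|^2$ satisfies
\begin{equation}\label{eq:fidelity}
1-F\leq\frac{dv}{2}\,F.
\end{equation}
\end{definition}

As we will see, $v$ bounds the variance of each matrix entry once $\hU$ is rescaled. The fidelity itself may be small, since $dv$ may be large.

\subsubsection{From parallel queries to snapshots}

\begin{proposition}\label{prop:snapshot}
For every $0<v\leq1$, a $v$-snapshot can be produced with $\bigO(\min\{d/v,\ d^{3/2}/\sqrt v\})$ parallel queries.
\end{proposition}

By a \emph{polynomial} on $\U(d)$ we mean a polynomial in the matrix entries, without their conjugates. Densities on $\U(d)$ are taken with respect to the Haar probability measure. The first lemma turns any polynomial into a protocol.

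\begin{lemma}[Sampling]\label{lem:sampling}
Let $W$ have density $|p|^2$, where $p$ is a polynomial of degree at most $K$. With at most $K$ parallel queries, one can output a unitary $\hU$ such that $\hU^\dagger U$ is distributed as $e^{\I\theta}W$, where $\theta$ is uniform and independent of $W$.
\end{lemma}

The second lemma builds such polynomials from polynomials in one variable $z$. Their inner products are taken in $L^2(\T)$, where $\T$ is the unit circle with the uniform probability measure.

\begin{lemma}[Determinantal probes]\label{lem:slater}
Let $g_1,\dots,g_d\in\C[z]$ be orthonormal, and put $a=\frac1d\sum_j\langle g_j,zg_j\rangle$. There is a polynomial $p$ on $\U(d)$, of degree at most $\sum_j\deg g_j-\binom d2$, such that $|p|^2$ is the density of an invariant $W$ whose normalized trace $t=\tr(W)/d$ satisfies
\[
\E t=a,\qquad \E|t-a|^2\leq\frac{1-|a|^2}{d}.
\]
\end{lemma}

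\begin{proof}[Proof of Proposition~\ref{prop:snapshot}]
Take integers $1\leq m\leq d$ and $N\geq2$. Let $w(z)=\sum_{r=1}^Nc_rz^{r-1}$ be the unit vector with $c_r\propto\sin\frac{\pi r}{N+1}$. With $c_0=c_{N+1}=0$ we have $c_{r-1}+c_{r+1}=2c_r\cos\frac{\pi}{N+1}$, and hence $\langle w,zw\rangle=\cos\frac\pi{N+1}$. The $d$ polynomials
\[
z^j\quad(0\leq j<d-m),\qquad\qquad z^{d-m+jN}w(z)\quad(0\leq j<m)
\]
use disjoint sets of monomials, so they are orthonormal. For this choice, the mean and the degree in Lemma~\ref{lem:slater} are
\[
a=\frac md\cos\frac{\pi}{N+1},\qquad K=(N-1)(1+2+\dots+m)\leq(N-1)m^2.
\]
Set $\eta=\sqrt{dv/200}\leq d$. We choose $m$ and $N$ so that $\sqrt{1-a^2}/a\leq\eta$.
\begin{itemize}
\item If $\eta\geq2$, take $N=2$ and $m=\lceil2d/\eta\rceil$. Then $1/a=2d/m\leq\eta$ and $K\leq9d^2/\eta^2$.
\item If $\eta<2$, take $m=d$ and $N=\lceil2\pi/\eta\rceil\geq4$. Then $\sqrt{1-a^2}/a=\tan\frac\pi{N+1}\leq\frac{2\pi}{N+1}\leq\eta$ and $K\leq2\pi d^2/\eta$.
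\end{itemize}
In both cases $K\leq13d^2\min\{\eta^{-2},\eta^{-1}\}$, which is the claimed cost.

Now apply Lemma~\ref{lem:sampling}. The matrix $U^\dagger\hU$ is distributed as $e^{-\I\theta}W^\dagger$, so it is invariant and $F$ is distributed as $|t|^2$. Since $1-|t|^2\geq0$ has mean at most $1-a^2$, Markov's and Chebyshev's inequalities give
\[
\Pr\big[1-F>25(1-a^2)\big]\leq\frac1{25},\qquad
\Pr\big[F<a^2/4\big]\leq\frac{4(1-a^2)}{da^2}\leq\frac{4\eta^2}{d}\leq\frac1{50}.
\]
Outside these two events, $1-F\leq25\eta^2a^2\leq100\eta^2F=dvF/2$.
\end{proof}

\subsubsection{From two snapshots to predictions}

The shadow is a pair $(\hU_1,\hU_2)$ of independent snapshots, and the prediction is
\begin{equation}\label{eq:estimator}
f=\frac{\tr O}{d}+\operatorname{Re}Z,\qquad Z=\frac{d\,\tr[O_0\hU_1\rho\,\hU_2^\dagger]}{\tr[\hU_1\hU_2^\dagger]},
\end{equation}
with $Z=0$ if the denominator vanishes.

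\begin{proposition}\label{prop:predict}
Let $\hU_1,\hU_2$ be independent $v$-snapshots of $U$, with $v\leq1/100$. If $O\in\obs(\B)$ and $\tr(\rho^2)\leq\Pu$, then with probability at least $3/4$,
\[
\big|f-\tr[OU\rho U^\dagger]\big|\leq32\sqrt{v\Pu}+16v\sqrt{\B\Pu}.
\]
\end{proposition}

\begin{proof}
Put $A=U^\dagger O_0U$ and $\mu=\tr[A\rho]$. The target is $\tr(O)/d+\mu$, so it suffices to bound $|Z-\mu|$. Note that $\|A\|_\infty\leq2$, $\|A\|_F\leq\sqrt{\B}$, and $|\mu|\leq\sqrt{\B\Pu}$.

Condition on \eqref{eq:fidelity} holding for both snapshots. This preserves independence, and it preserves invariance because $F$ depends only on a trace. With $t_i=\tr(U^\dagger\hU_i)/d\neq0$, write
\[
\hU_i=t_i\,U(\id+G_i).
\]
Then $G_1,G_2$ are independent, invariant, and traceless, and $\|G_i\|_F^2=d|t_i|^{-2}-d\leq d^2v/2\leq(d^2-1)v$.

The covariance operator $X\mapsto\E[\tr(G_i^\dagger X)\,G_i]$ vanishes on $\id$, takes values in the traceless matrices, and commutes with conjugation. By Schur's lemma (Fact~\ref{fact:schur}), it is a multiple of the projector onto the traceless matrices. Its trace is $\E\|G_i\|_F^2$, so the multiple is at most $v$. Thus, for all fixed matrices $X$ and $Y$,
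\begin{equation}\label{eq:isotropy}
\E|\tr[XG_i]|^2\leq v\|X\|_F^2,\qquad
\E|\tr[XG_1YG_2^\dagger]|^2\leq v\,\E\|XG_1Y\|_F^2\leq v^2\|X\|_F^2\|Y\|_F^2.
\end{equation}
The first bound also holds for $G_i^\dagger$, by complex conjugation. The second follows by applying the first to $G_2^\dagger$, and then to each entry $\bra jXG_1Y\ket l=\tr[Y\ket l\bra jXG_1]$.

Let $\xi=\tr[G_1G_2^\dagger]/d$. The factor $t_1\overline{t_2}$ cancels in \eqref{eq:estimator}, which leaves
\begin{equation}\label{eq:error}
Z-\mu=\frac{\tr[AG_1\rho]+\tr[A\rho G_2^\dagger]+\tr[AG_1\rho G_2^\dagger]-\mu\xi}{1+\xi}.
\end{equation}
By \eqref{eq:isotropy}, $\E|\xi|^2\leq v^2$. In the numerator, each of the first two terms has root mean square at most $2\sqrt{v\Pu}$, and each of the last two at most $v\sqrt{\B\Pu}$. By Markov's inequality, the modulus of the numerator exceeds $4(4\sqrt{v\Pu}+2v\sqrt{\B\Pu})$ with probability at most $1/16$, and $|\xi|>1/2$ with probability at most $4v^2$. Outside these events the claimed bound holds. Including the conditioning, the failure probability is at most $0.12+1/16+4v^2<1/4$.
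\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove the version with $\Pu$; the first statement is the case $\Pu=1$. If $\eps\geq\sqrt{\B\Pu}$, then $\tr(O)/d$ is a valid prediction and no query is needed. Otherwise, produce two independent $v$-snapshots side by side, with
\[
v=10^{-4}\min\left\{\frac{\eps^2}{\Pu},\ \frac{\eps}{\sqrt{\B\Pu}}\right\}\leq10^{-4}.
\]
By Proposition~\ref{prop:predict}, the error is at most $\eps/2$ with probability at least $3/4$. By Proposition~\ref{prop:snapshot}, the number of queries is
\[
\bigO(d/v)=\bigO\big(d\Pu\eps^{-2}+d\sqrt{\B\Pu}\,\eps^{-1}\big).
\]
It is also $\bigO(d^{3/2}\sqrt{\Pu}\,\eps^{-1})$. To see this, use the bound $\bigO(d^{3/2}/\sqrt v)$ when the first term in $v$ is the smaller one, and use $\bigO(d/v)$ with $\B\leq d$ otherwise.

Evaluating \eqref{eq:estimator} takes a constant number of matrix products. On the success event its denominator has modulus $d|t_1t_2||1+\xi|\geq d/(2+dv)\geq1/2$. Hence rounding the entries of the snapshots to $\bigO(\log(d/\eps))$ bits changes $f$ by at most $\eps/2$.
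\end{proof}

\subsection{Establishing the lower bound}

A typical $D\times D$ sign matrix has norm $\bigO(\sqrt D)$. Using $\Theta(d/D)$ such blocks, we can therefore write $k=\Theta(dD)$ entries $\pm\eps$ into a unitary that is within $\bigO(\alpha)$ of the identity, where $\alpha=\Theta(\eps\sqrt D)$. The constraints $D=\bigO(d)$ and $\alpha=\bigO(1)$ allow $D=\Theta(\min\{d,\eps^{-2}\})$.

A CSEU protocol recovers each sign with probability $2/3$, so its final states cannot all lie near a subspace of dimension $e^{o(k)}$. On the other hand, the state after $K$ queries is a power series in the signs, and the terms of degree above $\bigO(\alpha K)$ contribute little. There are enough monomials only if $\alpha K=\Omega(k)$. This gives $K=\Omega(d\sqrt D/\eps)$, as required. Inverse and controlled queries need no extra argument, since they are given by the same power series.

\section{Discussion and outlook}

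\paragraph{Dependence on $\B$.} The two theorems match when $\B=\bigO(\eps^{-2})$. Our hard instance uses only $\B=1$, so it does not address the question, raised in \cite{HLS26}, of the optimal dependence on $\B$ outside this range.

\paragraph{Computational efficiency.} We have not bounded the number of gates needed to produce a snapshot. Proposition~\ref{prop:predict} applies to any procedure that meets Definition~\ref{def:snapshot}, and any procedure that estimates unitaries can be made covariant: run it on $VUV'$, for independent Haar-random $V$ and $V'$, and undo these rotations on the output. So an efficient estimator with the fidelity \eqref{eq:fidelity} would suffice. The Fourier transform of \cite{SH26} is a natural tool for building one.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{fact}[Schur's lemma for conjugation, \cite{GW09}]\label{fact:schur}
Conjugation by $\U(d)$ acts irreducibly on the traceless complex $d\times d$ matrices. Hence a linear map on this space that commutes with all conjugations is a scalar.
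\end{fact}

\begin{fact}[Weyl integration formula, \cite{GW09}]\label{fact:weyl}
Let $\Delta(z)=\prod_{j<l}(z_l-z_j)$. For every continuous conjugation-invariant function $h$ on $\U(d)$,
\[
\int_{\U(d)}h(W)\dd W=\frac1{d!}\int_{\T^d}h(\operatorname{diag}z)\,|\Delta(z)|^2\dd z,
\]
where both integrals use Haar probability measures.
\end{fact}

\begin{fact}[Slater determinants]\label{fact:gram}
For $g_1,\dots,g_d\in L^2(\T)$, let $g_1\wedge\dots\wedge g_d$ be the function $\det[g_j(z_l)]_{j,l}/\sqrt{d!}$ on $\T^d$. Expanding the determinants gives
$\langle g_1\wedge\dots\wedge g_d,\ h_1\wedge\dots\wedge h_d\rangle=\det[\langle g_j,h_l\rangle]_{j,l}$.
\end{fact}

\begin{fact}[Random sign matrices, see \cite{Ver18}]\label{fact:signs}
A uniformly random $X\in\{\pm1\}^{D\times D}$ satisfies $\|X\|_\infty\leq10\sqrt D$ with probability at least $1-e^{-8}$.
\end{fact}

The constants come from the usual net argument. The real unit sphere has a $1/4$-net of size at most $9^D$, and $\|X\|_\infty\leq2\max u^TXu'$ over $u,u'$ in the net. By Hoeffding's inequality and a union bound, this maximum exceeds $5\sqrt D$ with probability at most $81^De^{-25D/2}\leq e^{-8}$.

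\section{Deferred proofs for the upper bound}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:sampling}}

The protocol is the covariant scheme of \cite{BCD10}, viewed as a position measurement on the group as in \cite[Section 6.1]{SH26}. A polar decomposition is enough to derive it.

Suppose first that $p$ is homogeneous of degree $s$. Identify the vectors of $(\C^d)^{\otimes s}\otimes(\C^d)^{\otimes s}$ with $d^s\times d^s$ matrices $M$, so that $s$ parallel queries act as $L_UM=U^{\otimes s}M$. Define a linear map $T$ into $L^2(\U(d))$ and a unitary $R_U$ on $L^2(\U(d))$ by
\[
(TM)(V)=\tr[V^{\otimes s}M],\qquad (R_Uh)(V)=h(VU).
\]
The range of $T$ consists of all homogeneous polynomials of degree $s$, and $TL_U=R_UT$. It follows that $T^\dagger T$ commutes with $L_U$. So the partial isometry $J=T(T^\dagger T)^{-1/2}$, with the inverse taken on the support, satisfies $JL_U=R_UJ$ and $JJ^\dagger p=p$.

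Prepare the unit vector $J^\dagger p$ and make the queries. Then measure with the POVM that assigns $J^\dagger\mathbf 1_SJ$ to each Borel set $S\subseteq\U(d)$, where $\mathbf 1_S$ is multiplication by the indicator of $S$. The outcome $V$ lies in $S$ with probability
\[
\|\mathbf 1_SJL_UJ^\dagger p\|^2=\|\mathbf 1_SR_Up\|^2=\int_S|p(VU)|^2\dd V.
\]
In particular, the remaining POVM element $\id-J^\dagger J$ never occurs. Output $\hU=V^\dagger$. Then $\hU^\dagger U=VU$ has density $|p|^2$.

In general, split $p=\sum_{s\leq K}p_s$ into homogeneous parts. The density of $e^{\I\theta}W$ is
\[
V\longmapsto\int_0^{2\pi}|p(e^{-\I\theta}V)|^2\,\frac{\mathrm d\theta}{2\pi}=\sum_s|p_s(V)|^2 .
\]
So it suffices to draw $s$ with probability $\|p_s\|^2$ and run the protocol above for $p_s/\|p_s\|$. \qed

\subsection{Proof of Lemma~\ref{lem:slater}}

For a unitary $W$ with eigenvalues $z_1,\dots,z_d$, define
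\[
p(W)=\det[g_j(z_l)]_{j,l}\big/\Delta(z).
\]
The numerator is alternating, so the quotient is a symmetric polynomial in $z$ of degree at most $\sum_j\deg g_j-\binom d2$. Expand it in elementary symmetric polynomials. The $r$th of these is the sum of the principal $r\times r$ minors of $W$, which has degree $r$ in the entries. Hence $p$ obeys the same degree bound as a polynomial on $\U(d)$.

Let $\Psi=g_1\wedge\dots\wedge g_d$, a unit vector by Fact~\ref{fact:gram}. By Fact~\ref{fact:weyl}, $|p|^2$ is the density of an invariant $W$ whose eigenvalues, in random order, have density $|\Psi|^2$. Multiplying each term of the determinant by $z_1+\dots+z_d$ gives
\[
(z_1+\dots+z_d)\,\Psi=\sum_jg_1\wedge\dots\wedge zg_j\wedge\dots\wedge g_d.
\]
Put $a_j=\langle g_j,zg_j\rangle$, and let $h_j$ be the component of $zg_j$ orthogonal to all of $g_1,\dots,g_d$. Then $\|h_j\|^2\leq1-|a_j|^2$. The components of $zg_j$ along $g_l$ with $l\neq j$ drop out of the wedge product, so
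\[
(z_1+\dots+z_d-da)\,\Psi=\sum_j\Psi_j,\qquad\Psi_j=g_1\wedge\dots\wedge h_j\wedge\dots\wedge g_d.
\]
The function $g_j$ is orthogonal to every factor of $\Psi_j$, and it is a factor of $\Psi$ and of each $\Psi_l$ with $l\neq j$. By Fact~\ref{fact:gram}, the vectors $\Psi,\Psi_1,\dots,\Psi_d$ are therefore orthogonal, and $\|\Psi_j\|=\|h_j\|$. Taking the inner product of the last identity with $\Psi$ gives $\E\tr W=da$. Taking its squared norm gives
\[
\E|\tr W-da|^2=\sum_j\|h_j\|^2\leq\sum_j(1-|a_j|^2)\leq d(1-|a|^2).
\]
Dividing by $d^2$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Constructing the hard instance}

Set
\[
D=\left\lfloor\min\left\{\frac d2,\frac1{(40\eps)^2}\right\}\right\rfloor\geq1,\qquad
\ell=\left\lfloor\frac d{2D}\right\rfloor,\qquad
k=\ell D^2\geq\frac{dD}4,\qquad
\alpha=10\eps\sqrt D\leq\frac14.
\]
Arrange a string $x\in\{\pm1\}^k$ into a block-diagonal matrix $X$ with $\ell$ blocks of size $D\times D$, and define
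\[
A_x=\eps\begin{pmatrix}0&-X^T\\X&0\end{pmatrix}\oplus0_{d-2\ell D},\qquad
\mathcal G=\{x:\|A_x\|_\infty\leq\alpha\}.
\]
Applying Fact~\ref{fact:signs} to each block gives
\begin{equation}\label{eq:good}
|\mathcal G|\geq2^k(1-e^{-8})^\ell\geq2^ke^{-k/500}.
\end{equation}
For $x\in\mathcal G$, let
\[
U_x=\varphi(A_x),\qquad\varphi(z)=z+\sqrt{1+z^2}.
\]
The matrix $A_x$ is real and antisymmetric, and $\varphi(-z)\varphi(z)=1$. Hence $U_x$ is real and unitary, with $U_x^\dagger=\varphi(-A_x)$.

Suppose that the sign $x_e$ sits at position $(i,j)$ in the lower-left block of $A_x$. Since $A_x^2=-\eps^2(X^TX\oplus XX^T\oplus0)$, the matrix $\sqrt{\id+A_x^2}$ vanishes on that block, and its eigenvalues are at least $\sqrt{15}/4$. So $(U_x)_{ij}=\eps x_e$ and $(U_x)_{jj}\geq\sqrt{15}/4$. Consider the request
\[
\rho_e=\ket j\bra j,\qquad
O_e=\Big(1-\frac1{\sqrt2}\Big)\id+\frac{\ket i\bra j+\ket j\bra i}{\sqrt2}\ \in\obs(1)\subseteq\obs(\B).
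\]
Its value is $1-1/\sqrt2+\sqrt2\,(U_x)_{jj}\,\eps x_e$. Because $\sqrt2\,(U_x)_{jj}>1$, comparing an $\eps$-accurate prediction with $1-1/\sqrt2$ reveals $x_e$.

Now fix a protocol that solves Problem~\ref{prob:cseu} with at most $K$ queries. One call to $\id\oplus U_x\oplus U_x^\dagger$ simulates any of the four allowed queries. After purifying the protocol and deferring its measurements, its final state is therefore
\begin{equation}\label{eq:state}
\ket{\psi_x}=C_K\,\varphi(\widetilde A_x)\,C_{K-1}\cdots C_1\,\varphi(\widetilde A_x)\,C_0\ket0,\qquad
\widetilde A_x=\big(0\oplus A_x\oplus(-A_x)\big)\otimes\id,
\end{equation}
where the unitaries $C_0,\dots,C_K$ do not depend on $x$. Producing the shadow and decoding all $k$ signs from it is a single POVM $\{M_y\}_{y\in\{\pm1\}^k}$, also independent of $x$. On $\ket{\psi_x}$ its outcome satisfies
\begin{equation}\label{eq:decode}
\Pr[y_e=x_e]\geq2/3\qquad\text{for all }x\in\mathcal G\text{ and all }e.
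\end{equation}

\subsection{Truncating the final state}

\begin{lemma}\label{lem:truncate}
Let $Q=\lfloor100\alpha K\rfloor$. There is a subspace of dimension at most $\sum_{r\leq Q}\binom kr$ that is within distance $1/25$ of $\ket{\psi_x}$ for every $x\in\mathcal G$.
\end{lemma}

\begin{proof}
Every Taylor coefficient of $\varphi$ has modulus at most $1$, and $\widetilde A_x$ is linear in $x$ with norm at most $\alpha$ on $\mathcal G$. Expanding \eqref{eq:state} thus gives $\ket{\psi_x}=\sum_{r\geq0}\psi^{(r)}(x)$, where $\psi^{(r)}$ is a vector-valued homogeneous polynomial of degree $r$, and
\[
\|\psi^{(r)}(x)\|\leq b_r\alpha^r\quad(x\in\mathcal G),\qquad\text{where}\quad\sum_{r\geq0}b_rz^r=(1-z)^{-K}.
\]
Since $x_e^2=1$, the sum of the terms with $r\leq Q$ involves at most $\sum_{r\leq Q}\binom kr$ distinct monomials. Take the subspace spanned by their coefficient vectors.

To bound the remaining terms, put $u=2^{-4\alpha K}\in(0,1]$. Then $2^{-(Q+1)}\leq u^{25}$. Also $1-2\alpha\geq2^{-4\alpha}$, by convexity on $0\leq\alpha\leq1/4$. Hence
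\[
\sum_{r>Q}b_r\alpha^r\leq2^{-(Q+1)}\sum_{r\geq1}b_r(2\alpha)^r\leq u^{25}(u^{-1}-1)=u^{24}(1-u)\leq\frac1{25},
\]
where the last step uses $25u^{24}\leq1+u+\dots+u^{24}$.
\end{proof}

\subsection{Putting everything together}

Let $\Pi$ be the projector onto the subspace of Lemma~\ref{lem:truncate}, and let $\ket{\phi_x}$ be $\Pi\ket{\psi_x}$ normalized. The trace distance between $\ket{\phi_x}$ and $\ket{\psi_x}$ equals $\|(\id-\Pi)\ket{\psi_x}\|\leq1/25$.

Draw $x$ uniformly from $\mathcal G$, and measure $\ket{\phi_x}$ with $\{M_y\}$. By \eqref{eq:decode}, each sign is correct with probability at least $2/3-1/25\geq5/8$, so $\E[x\cdot y]\geq k/4$. Moreover $\bra{\phi_x}M_y\ket{\phi_x}\leq\tr[\Pi M_y]$. Jensen's inequality and \eqref{eq:good} now give
\[
e^{k/16}\leq\E e^{x\cdot y/4}\leq\frac1{|\mathcal G|}\sum_y\tr[\Pi M_y]\sum_{x\in\{\pm1\}^k}e^{x\cdot y/4}
=\frac{2^k\cosh^k(1/4)}{|\mathcal G|}\,\tr\Pi\leq e^{k/32+k/500}\,\tr\Pi .
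\]
Therefore
\[
e^{k/40}\leq\tr\Pi\leq\sum_{r\leq Q}\binom kr\leq e^{5Q}(1+e^{-5})^k\leq e^{5Q+k/120}.
\]
This forces $100\alpha K\geq Q\geq k/300$. Since $D\geq\min\{d,\eps^{-2}\}/3200$, we conclude that
\[
K\geq\frac{k}{3\cdot10^4\,\alpha}\geq\frac{d\sqrt D}{1.2\cdot10^6\,\eps}=\Omega\left(\min\left\{\frac d{\eps^2},\frac{d^{3/2}}\eps\right\}\right),
\]
which proves Theorem~\ref{thm:lower}. \qed

\begin{remark}[Rank-one requests]
For $d\geq3$ and $\eps\leq1/120$, the bound holds even if only rank-one projectors $\rho$ and $O$ are requested. Run the construction in dimension $d-1$ with $3\eps$ in place of $\eps$, and pad $A_x$ with zeros so that $U_x$ fixes one more basis vector $\ket\star$. Let $\rho_e$ and $O_e$ project onto $(\ket\star+\ket j)/\sqrt2$ and $(\ket\star+\ket i)/\sqrt2$. The requested value is $(1+3\eps x_e)^2/4$. Its two possible values differ by $3\eps$, so an $\eps$-accurate prediction again reveals $x_e$, and the rest of the proof is unchanged.
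\end{remark}

\end{document}
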